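# Sharp limits on improving eOptShrink in Frobenius loss when the noise covariance is separable and unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eOptShrink algorithm of Su and Wu removes noise of the form $A^{1/2}XB^{1/2}$ from a low-rank $p\times n$ matrix. It uses only the singular values to the right of the noise spectrum, although informative ones may also lie in the gaps of that spectrum. We determine the largest possible gain over eOptShrink in limiting squared Frobenius loss, for fixed-rank signals with random singular vectors and $p/n\to\beta\le 1$.

If all signals are above the detection threshold, no shrinker has loss below $\beta(2-\beta)$ times that of eOptShrink. For Gaussian noise and uniformly distributed signal directions, the bound extends to every estimator, in the worst case over the eigenvectors of $A$ and $B$. In these settings nothing can be gained for square matrices. We find the best constant for each bound on the condition number of the noise covariance, with and without the threshold assumption. A data-driven shrinker approaches these constants on noise with two variance levels.

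We also show that one signal creates at most $K$ outliers if the limiting spectrum of $A$ has $K$ components, whatever $B$ is. This is attained for every $\beta<1$, whereas for $\beta=1$ there is at most one outlier.

## 1. Introduction

Consider the problem of recovering $S$ from

$$\widetilde S=S+Z=\sum_{i=1}^r d_i\mathbf u_i\mathbf v_i^\top+A^{1/2}XB^{1/2}\in\mathbb R^{p\times n}.\tag{1.1}$$

Here $X$ has independent entries, and the unknown matrices $A$ and $B$ describe the dependence within and across samples. By transposing, we may assume $p\le n$. If $\widetilde S=\sum_k\widetilde\lambda_k^{1/2}\widetilde\xi_k\widetilde\zeta_k^\top$ is the singular value decomposition, a *shrinkage estimator* has the form

$$\widehat S=\sum_{k=1}^p\varphi_k\,\widetilde\xi_k\widetilde\zeta_k^\top .\tag{1.2}$$

For white noise, the best weights were found in [9, 12]. Using the outlier theory of [3], OptShrink [11] estimates the weights of the leading components for general noise spectra. Su and Wu [14] developed this approach for (1.1). Their eOptShrink algorithm estimates the right edge $\lambda_+$ of the noise spectrum, shrinks the components above it, and discards the others. It needs no estimate of $A$ or $B$. A signal produces a component above $\lambda_+$ when its strength exceeds a threshold $\alpha$.

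The spectrum of separable noise can have gaps, as it does in a simulation in [14]. If the spectra of $A$ and $B$ have $K$ and $\widetilde K$ components, the noise spectrum has at most $K\widetilde K$ components [8]. Nadakuditi [10] observed that a singular vector in a gap can be more informative than the leading one. Outliers in gaps were located in [5] for one-sided covariances. In invariant models, one spike can create several outliers [2], and these are combined for estimation in [6]; see [7] for information-theoretic limits in such models. When $A$ and $B$ are known, methods other than (1.2) can do better [17]. To our knowledge, no earlier result bounds the worst-case cost of ignoring the gaps of separable noise.

We compute this cost exactly. Let $p/n\to\beta$, and let $\kappa$ bound the condition number of $B\otimes A$. Put

$$N_{\rm all}=\Big(1-\frac{\beta}{(\kappa-1)^2}\Big)\vee0,\qquad N_{\rm sup}=\Big(1-\frac{\beta(\kappa^2+1)}{(\kappa-1)^2}\Big)\vee0,\qquad \Gamma_\bullet=\frac{(\kappa-1)^2}{\kappa(\kappa-1+\beta)}\,N_\bullet^2,\tag{1.3}$$

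where $\bullet$ stands for either subscript. For $\kappa=\infty$ we take limits, so that $\Gamma_{\rm all}=1$ and $\Gamma_{\rm sup}=(1-\beta)^2$. Our results concern fixed signal strengths, random signal directions and the limiting squared Frobenius loss.

First, no shrinker removes more than a fraction $\Gamma_{\rm all}$ of the loss of eOptShrink. If all signals are *supercritical*, meaning $d_i>\alpha$, the fraction is at most $\Gamma_{\rm sup}$. In the Gaussian model, these bounds hold for all estimators, in the worst case over the eigenvectors of $A$ and $B$.

Second, both constants are sharp. In particular, the shrinker in [14, Proposition 2.6] need not be optimal among all shrinkers, even for supercritical signals. For such signals, it can be improved for some noise in the class exactly when $(\kappa-1)^2>\beta(\kappa^2+1)$.

Third, one signal creates at most $K$ outliers, rather than the order $K\widetilde K$ allowed by counting gaps. For square matrices it creates at most one.

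Section 2 introduces the model and the two losses to be compared. Section 3 states the main results, Section 4 gives a shrinker that uses the gaps, and Section 5 evaluates an example. The proofs are in the appendix.

NOTATION: We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $\|\cdot\|_F$ for the Frobenius norm. The empirical spectral distribution (ESD) of a symmetric matrix $H$ is $\pi_H$. The Stieltjes transform of a measure $\nu$ is $\int(x-z)^{-1}\nu(dx)$. Limits of random quantities are in probability as $n\to\infty$.

## 2. Preliminaries

### 2.1. Background on random matrix theory

Under Assumption 2.1 below, the ESDs of $ZZ^\top$ and $Z^\top Z$ converge [16], [8, Section 1]. The Stieltjes transforms $m_1$ and $m_2$ of the limits satisfy, for $z\in\mathbb C^+$,

$$zg=\beta\int\frac{a\,\rho_A(da)}{1-af},\qquad zf=\int\frac{b\,\rho_B(db)}{1-bg},\tag{2.1}$$

$$-zm_1=\int\frac{\rho_A(da)}{1-af}=1+\frac y\beta,\qquad -zm_2=\int\frac{\rho_B(db)}{1-bg}=1+y,\qquad y:=zfg.\tag{2.2}$$

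Here $\rho_A$ and $\rho_B$ are the limits of $\pi_A$ and $\pi_B$. The functions $-g$ and $-f$ are Stieltjes transforms of finite positive measures, called $\mathsf M_{1\infty}$ and $\mathsf M_{2\infty}$ in [14].

Let $\mu$ be the limiting ESD of $ZZ^\top$, and let $\lambda_+=\max\operatorname{supp}\mu$. The $D$-transform $\mathcal T(z)=zm_1(z)m_2(z)$ decreases to $0$ on $(\lambda_+,\infty)$. The threshold $\alpha$ is defined by $\alpha^{-2}=\lim_{x\downarrow\lambda_+}\mathcal T(x)$.

### 2.2. Model assumption

**Assumption 2.1.**

1. The variables $\sqrt n\,x_{ij}$ are i.i.d., with a fixed law of mean zero, variance one and finite fourth moment.
2. We have $p\le n$ and $p/n\to\beta\in(0,1]$.
3. The matrices $A$ and $B$ are deterministic, positive semidefinite and bounded in norm. Their ESDs converge to $\rho_A\ne\delta_0$ and $\rho_B\neq\delta_0$.
4. The rank $r$ and the strengths $d_1\ge\dots\ge d_r>0$ are fixed.
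5. The vectors $\sqrt p\,\mathbf u_i$ and $\sqrt n\,\mathbf v_i$ are independent of each other and of $X$. Their entries are i.i.d., with a fixed law of mean zero, variance one and finite fourth moment. Each of the two families may also be replaced by its Gram–Schmidt orthonormalization.

Item 5 includes both signal models of [14]. No regularity of the spectral edges is required.

Let $a_-,a_+$ and $b_-,b_+$ be the smallest and largest points of the supports of $\rho_A$ and $\rho_B$. Throughout, $\kappa\in(1,\infty]$ is any number with

$$\frac{a_+b_+}{a_-b_-}\le\kappa .\tag{2.3}$$

The choice $\kappa=\infty$ imposes no restriction.

### 2.3. Informative locations and the Frobenius loss

For $d>0$, Lemma S.2 shows that

$$\frac{m_1(z)}{1-d^2\mathcal T(z)}\quad\text{and}\quad\frac{m_2(z)}{1-d^2\mathcal T(z)}\tag{2.4}$$

are the Stieltjes transforms of probability measures $\nu_{1,d}$ and $\nu_{2,d}$. When $d_i=d$, these measures describe how $\mathbf u_i$ and $\mathbf v_i$ are spread over the singular vectors of $\widetilde S$. Let $\mathcal O(d)$ be the set of positive atoms of $\nu_{2,d}$, and put $a_j(x,d)=\nu_{j,d}(\{x\})$.

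An *outlier* is a point of $\mathcal O(d)$ outside $\operatorname{supp}\mu$. By (2.4), the outliers are the solutions of $\mathcal T(x)=d^{-2}$ in $(0,\infty)\setminus\operatorname{supp}\mu$. These solutions are simple, because a Stieltjes transform has only simple poles. Taking residues gives

$$a_j(x,d)=\frac{m_j(x)}{d^2\mathcal T'(x)}.\tag{2.5}$$

There is an outlier above $\lambda_+$ exactly when $d>\alpha$, and it is then unique. We call it the *leading* outlier and denote its masses by $a_j^{\rm lead}(d)$. For $d\le\alpha$ we set $a_j^{\rm lead}(d)=0$. The points of $\mathcal H(d)=\mathcal O(d)\cap(0,\lambda_+]$ are called *hidden*. Define

$$\mathcal L_{\rm e}=\sum_{i=1}^rd_i^2\big(1-a_1^{\rm lead}(d_i)\,a_2^{\rm lead}(d_i)\big),\qquad 
\mathcal L_*=\mathcal L_{\rm e}-\sum_{i=1}^rd_i^2\sum_{x\in\mathcal H(d_i)}a_1(x,d_i)\,a_2(x,d_i).\tag{2.6}$$

For the Frobenius loss, eOptShrink estimates the weights $d_i(a_1^{\rm lead}a_2^{\rm lead})^{1/2}$ [14, Proposition 2.6 and Theorem 4.4]. The limiting squared loss of these weights is $\mathcal L_{\rm e}$, and this is what we mean by the loss of eOptShrink.

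## 3. Main results

### 3.1. Results on singular values

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $d>0$.*

1. *If $\operatorname{supp}\rho_A$ has $K$ connected components, there are at most $K$ outliers, whatever $\rho_B$ is.*
2. *If $\beta=1$, then $|\mathcal O(d)|\le1$. For any $\beta$ and any finite $\kappa$ satisfying (2.3),*
$$|\mathcal O(d)|<2\vee\frac{(1-\beta)(\kappa-1)^2}{\beta\kappa}.$$
3. *For every $\beta<1$ and $K\ge1$, there is a law $\rho_A$ with $K$ positive atoms such that, with $B=I$, every sufficiently large $d$ has exactly $K$ outliers.*

Only the covariance on the shorter side of the matrix enters the first bound. In the TYPE2 noise of [14], the limiting spectrum of $A$ is an interval. A supercritical signal therefore has no second outlier there, despite the gap.

### 3.2. Results on singular vectors

**Theorem 3.2.** *Suppose Assumption 2.1 and (2.3) hold. For every $d>0$ and every $x\in\mathcal H(d)$,*

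$$a_1(x,d)\le\frac{\kappa-1}{\kappa-1+\beta}\,N_{\rm all},\qquad 
\sum_{x'\in\mathcal H(d)}a_2(x',d)\le\frac{\kappa-1}{\kappa}\,N_{\rm all}\,\big(1-a_2^{\rm lead}(d)\big).$$

*If $d>\alpha$, both bounds hold with $N_{\rm sup}$ in place of $N_{\rm all}$.*

For example, take $\kappa=\infty$. Once a signal is visible above the right edge, its hidden locations together carry at most a fraction $1-\beta$ of the squared norm of $\mathbf v_i$.

### 3.3. Results on the loss

**Theorem 3.3 (Lower bound).** *Suppose Assumption 2.1 and (2.3) hold.*

1. *Every estimator (1.2) satisfies $\|\widehat S-S\|_F^2\ge\mathcal L_*-o_{\mathbb P}(1)$, even if its weights depend on $S$.*
2. *If the entry laws in items 1 and 5 of Assumption 2.1 are Gaussian, then*
$$\liminf_{n\to\infty}\ \inf_{\widehat S}\ \sup_{O,O'}\ \mathbb E_{OAO^\top,\,O'BO'^\top}\|\widehat S-S\|_F^2\ge\mathcal L_* .$$
*The infimum is over all measurable functions of $\widetilde S$, and the supremum is over orthogonal matrices. The subscript gives the two noise covariances.*
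3. *We have $\mathcal L_*\ge(1-\Gamma_{\rm all})\mathcal L_{\rm e}$. If $d_r>\alpha$, then*
$$\mathcal L_*\ \ge\ (1-\Gamma_{\rm sup})\,\mathcal L_{\rm e}\ \ge\ \beta(2-\beta)\,\mathcal L_{\rm e}.$$

The estimator in part 2 may know the signal strengths and all eigenvalues of $A$ and $B$.

**Theorem 3.4 (Sharpness).** *Fix $\beta\in(0,1]$, $\kappa\in(1,\infty]$ and $\eta>0$. Consider the models satisfying Assumption 2.1 and (2.3) in which $r=1$, $B=I$, and $A$ has two distinct positive eigenvalues that do not depend on $n$.*

1. *If $\Gamma_{\rm all}>0$, one of these models has $\mathcal L_*\le(1-\Gamma_{\rm all}+\eta)\mathcal L_{\rm e}$.*
2. *If $\Gamma_{\rm sup}>0$, one of them has $d_1>\alpha$ and $\mathcal L_*\le(1-\Gamma_{\rm sup}+\eta)\mathcal L_{\rm e}$.*

*In both cases the noise has a regular right edge in the sense of [14, Assumption 2.3(iii)]. The shrinker of Section 4 attains $\mathcal L_*$ for every sufficiently small fixed resolution $\delta$.*

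Separability is essential for the bound $\beta(2-\beta)$. Consider square, bi-orthogonally invariant noise with $\mu=(1-\varepsilon)\delta_0+\varepsilon\delta_4$, and let $d=1$. Then

$$\mathcal T(x)=x\Big(\frac{1-\varepsilon}{x}+\frac{\varepsilon}{x-4}\Big)^2,$$

so $\alpha=0$ and the signal is supercritical. As $\varepsilon\to0$, a hidden outlier tends to $1$ and both its masses (2.5) tend to $1$. Thus $\mathcal L_*/\mathcal L_{\rm e}\to0$, whereas this ratio is $1$ for supercritical signals in square separable noise.

## 4. A shrinker that uses the gaps

The procedure below applies the OptShrink formula [11] to every isolated singular value. Its only parameter is a resolution $\delta>0$.

**Step 1.** Call $k$ *isolated* if $\widetilde\lambda_k>\delta$ and $|\widetilde\lambda_j-\widetilde\lambda_k|>\delta$ for all $j\ne k$.

**Step 2.** For each isolated $k$, put

$$\widehat m_1(x)=\frac1p\sum_{j\ne k}\frac1{\widetilde\lambda_j-x},\qquad \widehat m_2(x)=\frac pn\,\widehat m_1(x)-\frac{1-p/n}{x},\qquad\widehat{\mathcal T}(x)=x\,\widehat m_1(x)\,\widehat m_2(x).$$

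**Step 3.** Return (1.2) with $\varphi_k=-\widehat{\mathcal T}(\widetilde\lambda_k)\big/\big(\widetilde\lambda_k^{1/2}\widehat{\mathcal T}'(\widetilde\lambda_k)\big)$ for isolated $k$, and with $\varphi_k=0$ otherwise.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, the $d_i$ are distinct, and*

- *(a) each compact subset of $(0,\infty)\setminus\operatorname{supp}\mu$ contains no eigenvalue of $ZZ^\top$ with probability tending to one;*
- *(b) each $\mathcal O(d_i)$ is finite and disjoint from $\operatorname{supp}\mu$.*

*Then $\|\widehat S-S\|_F^2\to\mathcal L_*$ for every sufficiently small fixed $\delta$. Conditions (a) and (b) hold if $B=I$, $\rho_A$ has finite support, and all eigenvalues of $A$ belong to that support.*

## 5. Numerical evaluation

The numbers here come from the limiting formulas, not from simulation. Let $B=I$, $\beta=1/20$, $\rho_A=\frac89\delta_1+\frac19\delta_{10}$, $r=1$ and $d^2=5$. The two pairs $(t,q)$ in Lemma S.4 are $(11/5,1/3)$ and $(1,2/3)$. They give the following outliers.

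| Outlier | Location $x$ | $a_1$ | $a_2$ | $a_1a_2$ |
|---|---|---|---|---|
| Leading | 11.66 | 0.140 | 0.067 | 0.0094 |
| Hidden | 5 | 0.65 | 0.65 | 0.4225 |

The signal is supercritical, yet $\mathcal L_{\rm e}\approx0.991\,d^2$ while $\mathcal L_*\approx0.568\,d^2$.

The simulations in [14] use $\beta=1$ and $\beta=1/2$. For supercritical signals, no gain is possible at $\beta=1$. At $\beta=1/2$, the largest gain is zero for $\kappa\le2+\sqrt3$, about $12\%$ for $\kappa=10$, and $25\%$ for unrestricted $\kappa$.

## Appendix S.1. Background knowledge

### S.1.1. Existing random matrix results

For a compactly supported probability measure $\rho\ne\delta_0$ on $[0,\infty)$, put

$$G(w)=\int\frac{\rho(dc)}{w-c},\qquad F(w)=\int\frac{c^2\rho(dc)}{(w-c)^2},\qquad \mathsf z(w)=w\big(1-\beta+\beta wG(w)\big).$$

Then $\mathsf z'=1-\beta F$. Let $\chi_\rho$ be the inverse, near $0$, of $u\mapsto\int cu(1-cu)^{-1}\rho(dc)$.

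**Lemma S.1.**

(a) [15] *Free multiplicative convolution satisfies $\chi_{\rho\boxtimes\rho'}(y)=\frac{1+y}{y}\chi_\rho(y)\chi_{\rho'}(y)$ for small $y\neq0$.*

(b) [13, Theorems 4.1 and 4.2] *Suppose $\mathsf z(-1/m_2(z))=z$ on $\mathbb C^+$. A point $x>0$ lies outside $\operatorname{supp}\mu$ if and only if $x=\mathsf z(w)$ for some real $w\notin\operatorname{supp}\rho\cup\{0\}$ with $\beta F(w)<1$. In that case $w=-1/m_2(x)$.*

(c) [8, Section 3] *If $x>0$ lies outside $\operatorname{supp}\mu$, then $f$ and $g$ have real limits at $x$. For these limits, $1-af$ and $1-bg$ do not vanish on $\operatorname{supp}\rho_A$ and $\operatorname{supp}\rho_B$ respectively, and*

$$\beta\int\frac{a^2\rho_A(da)}{(1-af)^2}\int\frac{b^2\rho_B(db)}{(1-bg)^2}<x^2.\tag{S.1}$$

The next lemma is a standard resolvent computation of the kind used in [3].

**Lemma S.2.** *The functions (2.4) are Stieltjes transforms of probability measures on $[0,\infty)$, and $\nu_{1,d}(\{0\})\,\nu_{2,d}(\{0\})=0$.*

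*Let $I$ be an interval whose boundary in $[0,\infty)$ contains no atom of any $\nu_{j,d_i}$. Let $P_I$ and $Q_I$ be the spectral projections of $\widetilde S\widetilde S^\top$ and $\widetilde S^\top\widetilde S$ for $I$. Then*

$$\mathbf u_i^\top P_I\mathbf u_j\to\delta_{ij}\nu_{1,d_i}(I),\qquad \mathbf v_i^\top Q_I\mathbf v_j\to\delta_{ij}\nu_{2,d_i}(I).$$

*Proof.* Write $S=UDV^\top$ with $D=\operatorname{diag}(d_i)$, and set

$$H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad\mathbf U=\begin{pmatrix}U&0\\0&V\end{pmatrix},\quad\mathbf D=\begin{pmatrix}0&D\\D&0\end{pmatrix},\quad\Phi(s)=\mathbf U^\top(H-s)^{-1}\mathbf U .$$

The diagonal blocks of $(H-s)^{-1}$ are $s(ZZ^\top-s^2)^{-1}$ and $s(Z^\top Z-s^2)^{-1}$. For fixed nonreal $s$ and i.i.d. signal entries, each entry of $\Phi(s)$ has variance $O(1/n)$ conditionally on $Z$. Orthonormalization changes $\mathbf U$ by $o_{\mathbb P}(1)$ in norm. In both signal models, therefore,

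$$\Phi(s)\to\operatorname{diag}\big(s\,m_1(s^2)I_r,\ s\,m_2(s^2)I_r\big).\tag{S.2}$$

Take $s$ purely imaginary and $z=s^2<0$. Then $\mathcal T(z)<0$, so $\det(I+\Phi\mathbf D)\to\prod_i(1-d_i^2\mathcal T(z))\ge1$. The resolvent identity gives

$$\mathbf U^\top(H+\mathbf U\mathbf D\mathbf U^\top-s)^{-1}\mathbf U=(I+\Phi\mathbf D)^{-1}\Phi.$$

Its diagonal blocks show that $U^\top(\widetilde S\widetilde S^\top-z)^{-1}U$ and $V^\top(\widetilde S^\top\widetilde S-z)^{-1}V$ converge to diagonal matrices with the entries (2.4).

These entries are asymptotic to $-1/z$ as $z\to-\infty$. The continuity theorem for Stieltjes transforms thus gives weak convergence of the spectral measures of the $\mathbf u_i$ and $\mathbf v_i$ to probability measures. Polarization handles $i\neq j$. Finally, since $\mathcal T(z)<0$ for $z<0$,

$$\nu_{1,d}(\{0\})\,\nu_{2,d}(\{0\})=\lim_{z\uparrow0}\frac{z\mathcal T(z)}{(1-d^2\mathcal T(z))^2}=0.\qquad\square$$

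### S.1.2. Reduction to a rank-one perturbation

We first move all of the dependence to the shorter side. The description of separable spectra by free products is well known; see, for example, [4].

**Lemma S.3.** *There is a probability measure $\rho\ne\delta_0$ on $[a_-b_-,a_+b_+]$ such that $w=-1/m_2(z)$ satisfies, for $z\in\mathbb C^+$,*

$$z=\mathsf z(w),\qquad -zm_1(z)=wG(w),\qquad\mathcal T(z)=G(w).\tag{S.3}$$

*If $B=I$, then $\rho=\rho_A$. In all cases $|m_2(z)|\le2/|z|$.*

*Proof.* In a tracial noncommutative probability space, take a projection of trace $\beta$ and an element $\mathsf a$ of its corner algebra with law $\rho_A$ in that corner. Let $\mathsf b$ be free from the projection and $\mathsf a$, with law $\rho_B$.

Define $\rho$ as the law of $\mathsf a^{1/2}\mathsf b\mathsf a^{1/2}$ in the corner. Its mean is positive, and its support is as claimed because $b_-\mathsf a\le\mathsf a^{1/2}\mathsf b\mathsf a^{1/2}\le b_+\mathsf a$. With $\rho_A'=\beta\rho_A+(1-\beta)\delta_0$, we have

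$$\rho_A'\boxtimes\rho_B=\beta\rho+(1-\beta)\delta_0.$$

For large imaginary $z$, (2.2) says that $f=\chi_{\rho_A'}(y)$ and $g=\chi_{\rho_B}(y)$. Lemma S.1(a) gives

$$\chi_{\rho_A'\boxtimes\rho_B}(y)=\frac{1+y}{y}fg=\frac{1+y}{z}=\frac1w .$$

Hence $y=\beta\int c(w-c)^{-1}\rho(dc)=\beta(wG(w)-1)$. This identity extends to $\mathbb C^+$ by analyticity, since $w$ maps $\mathbb C^+$ into itself. Now (S.3) follows from (2.2).

Taking imaginary parts in $z=\mathsf z(w)$ gives

$$\operatorname{Im}z=\operatorname{Im}w\,\Big(1-\beta\int\frac{c^2\rho(dc)}{|w-c|^2}\Big).$$

The bracket is positive, so $|y|\le\sqrt\beta$ by Cauchy–Schwarz. Thus $|zm_2|=|1+y|\le2$. $\square$

When studying one strength $d$, we may divide $\widetilde S$ by $d$ and $A$ by $d^2$. This preserves $\kappa$ and the masses $a_j$, and it makes $d=1$. We use this normalization unless $d$ is displayed.

On $L^2(\rho)$, let $C$ be multiplication by $c$, and let $\mathbf 1$ be the constant function. Let $\varpi$ be the spectral measure of $C+\mathbf 1\mathbf 1^*$ at the vector $\mathbf 1$. We recall the classical Aronszajn–Donoghue description of this measure. The resolvent identity gives

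$$\int\frac{\varpi(dt)}{w-t}=\frac{G(w)}{1-G(w)}.\tag{S.4}$$

If $\varpi$ has an atom of mass $q$ at $t$, there is an eigenvector $\phi$ with $\int\phi\,d\rho=1$. The eigenvalue equation forces $\phi(c)=(t-c)^{-1}$, so the eigenvalue is simple. Therefore

$$G(t)=1,\qquad\frac1q=\int\frac{\rho(dc)}{(t-c)^2},\qquad F(t)=\int(t\phi-1)^2d\rho=\frac{t^2}q-2t+1.\tag{S.5}$$

For such an atom, define

$$N=q\big(1-\beta F(t)\big)=q(1-\beta+2\beta t)-\beta t^2.\tag{S.6}$$

Let $L=\max\operatorname{supp}\rho$. By (S.4), the restriction of $\varpi$ to $(L,\infty)$ is zero or a single atom. If that atom exists, we denote its data by $t_0,q_0,N_0$. Otherwise, terms containing $q_0$ are read as zero.

**Lemma S.4.** *Let $x\in\mathcal O(1)$, and let $t>0$ solve $x=t(1-\beta+\beta t)$. Then $w(x+\mathrm i0)=t$, the point $t$ is an atom of $\varpi$, and*

$$a_1(x,1)=\frac{N}{1-\beta+\beta t},\qquad a_2(x,1)=\frac Nt.\tag{S.7}$$

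*Moreover, $x>\lambda_+$ if and only if $t>L$. Conversely, if $t\notin\operatorname{supp}\rho$, $G(t)=1$ and $\beta F(t)<1$, then $t(1-\beta+\beta t)$ is an outlier.*

*Proof.* Let $z=x+\mathrm i\eta$ with $\eta\downarrow0$. By (2.4) and (S.3),

$$\frac{\mathrm i\eta}{w(1-G(w))}\to a_2>0.\tag{S.8}$$

Since $1/w$ is bounded, $G(w)\to1$. The equation $z=(1-\beta)w+\beta w^2G(w)$ then shows that $w$ converges to a root of $(1-\beta)w+\beta w^2=x$. The negative root is excluded because $G<0$ there. So $w\to t$.

Subtracting the two quadratic equations gives

$$\mathrm i\eta=(w-t)\big(1-\beta+\beta(w+t)\big)-\beta w^2\big(1-G(w)\big).$$

Together with (S.8), this yields

$$\frac{w-t}{\mathrm i\eta}\to\frac{1+\beta t/a_2}{1-\beta+2\beta t}>0.$$

Hence $w$ approaches $t$ nontangentially, and (S.4) gives

$$q=\varpi(\{t\})=\lim\frac{(w-t)G(w)}{1-G(w)}=\frac{ta_2+\beta t^2}{1-\beta+2\beta t}.$$

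This says that $a_2=N/t$. Also $a_1/a_2=\lim m_1/m_2=t^2/x$, which completes (S.7).

If $t>L$, then $\beta F<1$ on $[t,\infty)$, because $N>0$ and $F$ decreases there. By Lemma S.1(b), $[x,\infty)$ misses $\operatorname{supp}\mu$, so $x>\lambda_+$.

If $x>\lambda_+$, then $-1/m_2$ maps $[x,\infty)$ onto $[t,\infty)$. By Lemma S.1(b), this interval misses $\operatorname{supp}\rho$, so $t>L$. The last assertion follows from Lemma S.1(b) and $\mathcal T=G(w)$. $\square$

### S.1.3. The main inequalities

Put

$$\ell=\frac L\kappa,\qquad W=L-\ell,\qquad t_*=\frac{\kappa}{\kappa-1}=\frac LW,\qquad e=t_*(t_*-1)=\frac{L\ell}{W^2},\qquad \omega(t)=\frac{t+e}{t^2}.$$

For $\kappa=\infty$ this means $\ell=e=0$ and $t_*=1$. By Lemma S.3 and (2.3), $\operatorname{supp}\rho\subset[\ell,L]$. Consequently $\varpi$ is carried by $[\ell,L]$ and the possible atom $t_0$.

**Lemma S.5.**

(a) *We have $\displaystyle\int_{[\ell,L]}\frac{\varpi(dt)}t\le\frac1{t_*}\Big(1-\frac{q_0}{t_0}\Big)$.*

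(b) *If $1+\ell\ge t_*$, then $\displaystyle\int\frac{\varpi(dt)}t\le\frac1{t_*}$ and $\displaystyle\int\omega\,d\varpi\le1$.*

(c) *If $1+\ell<t_*$, then $\displaystyle\int_{[\ell,L]}\omega\,d\varpi\le\frac12$.*

*Proof.* For $v<\ell$ we have $0<-G(v)\le(\ell-v)^{-1}$. So (S.4), with monotone convergence at $v=\ell$, gives

$$\int\frac{\varpi(dt)}{t-v}\le\frac1{1+\ell-v}\qquad(v\le\ell).\tag{S.9}$$

(a) On $[\ell,L]$ we have $t-\ell\le t/t_*$. Apply (S.9) with $v=\ell$, and use $q_0/(t_0-\ell)\ge q_0/t_0$.

(b) The first bound follows from (S.9) with $v=0$. For the second, note that $t^2/(t+e)$ is convex on $(0,\infty)$. At $t_*$ it has value $1$ and slope $\sigma=1-\kappa^{-2}\in(0,1]$. Therefore

$$\frac{t^2}{t+e}\ge\sigma(t-v),\qquad v:=t_*-\frac1\sigma\le t_*-1\le\ell .$$

By (S.9),

$$\int\omega\,d\varpi\le\frac1{\sigma(1+\ell-v)}\le\frac1{\sigma(t_*-v)}=1 .$$

(c) The hypothesis reads $\ell<\ell/W$, so $W<1$. For $v$ slightly larger than $L$, we then have $G(v)\ge(v-\ell)^{-1}>1$. Hence $t_0$ exists, and the right side of (S.4) at $v$ is less than $-1$. Put $s_0=t_0-\ell$. Using (S.9), and letting $v\downarrow L$, we obtain

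$$\int_{[\ell,L]}\frac{\varpi(dt)}{t-\ell}\le1-\frac{q_0}{s_0},\qquad\int_{[\ell,L]}\frac{\varpi(dt)}{L-t}\le\frac{q_0}{s_0-W}-1.\tag{S.10}$$

In particular, $\varpi$ has no atom at $\ell$ or $L$.

The function $\phi(c)=(t_0-c)^{-1}$ lies between $1/s_0$ and $1/(s_0-W)$ on $[\ell,L]$. Integrate $(\phi-1/s_0)(\phi-1/(s_0-W))\le0$ against $\rho$ and use (S.5). This gives

$$\frac1{q_0}\le\frac{2s_0-W-1}{s_0(s_0-W)}.\tag{S.11}$$

For $t\in(\ell,L)$, write $s=t-\ell$ and $s'=L-t$. Since $tW=\ell s'+Ls$, the inequality of arithmetic and geometric means gives $t^2\ge4ess'$. Direct expansion now shows that

$$t^2(1+s'-s)-2ss'(t+e)=(1-W)(t^2-2ess')+\frac{2\ell^2s'^2}{W}\ge0 .$$

It follows that

$$2\omega(t)\le\frac{1+s'-s}{ss'}=\frac{1+W}{Ws}+\frac{1-W}{Ws'} .$$

Integrating, and applying (S.10) and then (S.11), we conclude that

$$2\int_{[\ell,L]}\omega\,d\varpi\le2-q_0\,\frac{2s_0-W-1}{s_0(s_0-W)}\le1.\qquad\square$$

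## Appendix S.2. Proof of Theorem 3.1

**Step I. Label the outliers.** Let $x$ be an outlier, and let $f,g,y,t$ be the associated real numbers. By (2.2), (S.3) and Lemma S.4,

$$t=1+\frac y\beta=\int\frac{\rho_A(da)}{1-af}>0,\qquad x=t(1+y).\tag{S.12}$$

By Lemma S.1(c), the set $\{a\in\operatorname{supp}\rho_A:af>1\}$ consists of the top $j$ components of the support, for some $j$. Since $t>0$, we have $0\le j\le K-1$. Part 1 follows if distinct outliers have distinct labels $j$.

Suppose that two outliers $x>x'$ have the same label. Primes in Steps II and III mark quantities attached to $x'$. Then $(1-af)(1-af')>0$ on $\operatorname{supp}\rho_A$. Since $x$ is an increasing function of $t$, we also have $t>t'$ and $y>y'$.

**Step II. Compare the two solutions.** Define

$$J_A=\beta\int\frac{a\,\rho_A(da)}{(1-af)(1-af')},\qquad J_B=\int\frac{b\,\rho_B(db)}{(1-bg)(1-bg')}.$$

Define $I_A$ and $I_B$ in the same way, with numerators $a^2$ and $b^2$. Equations (2.1) and (2.2) give

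$$xg-x'g'=I_A(f-f'),\qquad xf-x'f'=I_B(g-g'),\qquad y-y'=J_A(f-f')=J_B(g-g').$$

Eliminate $g-g'$ from the first two identities, and use $xf+g'I_B=J_B$. The result is

$$(xx'-I_AI_B)(f-f')=-J_B(x-x').\tag{S.13}$$

By Cauchy–Schwarz and (S.1), $|I_AI_B|<xx'$. Since $J_A>0$ and $y>y'$, we have $f>f'$. So (S.13) gives $J_B<0$, and then $g<g'$. Moreover $g'>0$, because otherwise $J_B$ would be positive.

Put $\gamma=g(1+y)$. By (S.12) and (2.1), $\gamma=xg/t=\beta R(f)$, where

$$R(u)=\frac{\int\psi_u\,d\rho_A}{1+u\int\psi_u\,d\rho_A},\qquad\psi_u(a)=\frac a{1-au}.$$

On $[f',f]$, the denominator equals $\int(1-au)^{-1}\rho_A(da)$, which increases from $t'>0$. The derivative of $R$ is $\operatorname{Var}_{\rho_A}(\psi_u)$ divided by the square of that denominator. Hence $\gamma\ge\gamma'>0$. In particular, $0<g<g'$.

**Step III. Obtain a contradiction.** By Jensen's inequality and (2.1),

$$\beta\int\frac{a^2\rho_A(da)}{(1-af)^2}\ge\frac{(xg)^2}\beta.$$

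With $\theta(b)=(1-bg)^{-1}$, inequality (S.1) therefore gives $\int(\theta-1)^2d\rho_B<\beta\le1$. Hence $\int\theta(\theta-1)\,d\rho_B<\int\theta\,d\rho_B=1+y$. Multiplying by $g$, we get

$$g^2\int\frac{b\,\rho_B(db)}{(1-bg)^2}<\gamma .$$

The same holds at $x'$, so Cauchy–Schwarz yields $gg'|J_B|<\sqrt{\gamma\gamma'}\le\gamma$. On the other hand,

$$|J_B|=\frac{y-y'}{g'-g}=\frac{\gamma/g-\gamma'/g'}{g'-g}\ge\frac{\gamma}{gg'} .$$

This contradiction proves part 1.

**Step IV. Prove part 2.** Let $M=2$ if $\beta=1$, and let $M=2\vee\frac{1-\beta}{\beta e}$ otherwise. Since $e=\kappa/(\kappa-1)^2$, the claim is that $|\mathcal O(1)|<M$. Every point of $\mathcal O(1)$ has $N>0$, so (S.6) gives

$$q\,\omega(t)>\frac{\beta(t+e)}{1-\beta+2\beta t}\ge\frac1M .$$

In case (b) of Lemma S.5 there are fewer than $M$ such points. In case (c) there are fewer than $M/2$ hidden points, and so fewer than $1+M/2\le M$ points in all.

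**Step V. Prove part 3.** Choose $\Lambda>0$ with $\beta(1+K^2/\Lambda)<1$. Consider the symmetric $K\times K$ matrix with diagonal $(K\Lambda,1,2,\dots,K-1)$, whose other entries are $\sqrt\Lambda$ in the first row and column and zero elsewhere. It is positive definite by the Schur complement criterion. Let $\rho_A$ be its spectral measure at the first basis vector. Then

$$\frac1{G(w)}=w-K\Lambda-\sum_{j=1}^{K-1}\frac{\Lambda}{w-j},$$

and $\rho_A$ has $K$ positive atoms. At $j=1,\dots,K-1$ we have $G(j)=0$ and $G'(j)=-1/\Lambda$. Since $F=1-2wG-w^2G'$, it follows that $\beta F(j)=\beta(1+j^2/\Lambda)<1$.

As $d\to\infty$, the equation $G(w)=d^{-2}$ has one solution tending to each $j$. It has another tending to infinity, where $F$ tends to zero. For large $d$, all $K$ solutions give distinct outliers by Lemma S.4. $\square$

## Appendix S.3. Proof of Theorem 3.2

Index the hidden points by $i\ge1$, with data $t_i,q_i,N_i$. By Lemma S.4, $t_i\in[\ell,L]$. Write $a^{\rm lead}_2$ for $a^{\rm lead}_2(1)$. Since $N_0\le q_0$, we have $a_2^{\rm lead}\le q_0/t_0$.

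Let $N_\bullet$ be the constant in question. It suffices to show that

$$N_i\le N_\bullet\quad(i\ge1),\qquad\sum_{i\ge1}\frac{N_i}{t_i}\le\frac{N_\bullet}{t_*}\big(1-a_2^{\rm lead}\big).\tag{S.14}$$

Indeed, by (S.7) the second inequality is the asserted bound for $a_2$. Together, the two inequalities give $N_i\le N_\bullet(1\wedge t_i/t_*)$. The function $(1\wedge t/t_*)/(1-\beta+\beta t)$ is largest at $t=t_*$. Hence

$$\frac{N_i}{1-\beta+\beta t_i}\le\frac{N_\bullet}{1-\beta+\beta t_*}=\frac{\kappa-1}{\kappa-1+\beta}\,N_\bullet,$$

which is the asserted bound for $a_1$.

By Lemma S.5(a), (S.14) holds whenever

$$N_i\le N_\bullet q_i\quad\text{for all }i\ge1.\tag{S.15}$$

**Arbitrary signals.** For $c,t_i\in[\ell,L]$ we have $c/|t_i-c|\ge\ell/W=1/(\kappa-1)$. Thus $F(t_i)\ge(\kappa-1)^{-2}$, and (S.6) gives (S.15) with $N_{\rm all}$.

**Supercritical signals.** Now $t_0$ exists, $N_0>0$, and $a_2^{\rm lead}=N_0/t_0$. Put $N_*=1-\beta-2\beta e$, so that $N_{\rm sup}=N_*\vee0$. With $h_i=q_i\omega(t_i)$, equation (S.6) becomes

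$$N_i=N_*q_i+\beta t_i^2(2h_i-1)\qquad(i\ge0).\tag{S.16}$$

If $h_i\le1/2$ for all $i\ge1$, this gives (S.15) with $N_{\rm sup}$.

Otherwise, relabel so that $h_1>1/2$. Case (c) of Lemma S.5 is then impossible, so case (b) applies and $\sum_{i\ge0}h_i\le1$. Thus $h_i<1/2$ for $i\ge2$, and $N_i\le N_*q_i$ for these indices. Moreover,

$$\Delta:=\beta(1-2h_0)\ge\beta(2h_1-1)>0 .$$

By (S.16),

$$\Delta t_0^2=N_*q_0-N_0,\qquad N_1\le N_*q_1+\Delta t_1^2 .$$

The first relation shows that $N_*>0$, so $N_*=N_{\rm sup}$. Since $t_1<t_0$, we obtain

$$N_1\le N_*(q_0+q_1)\le N_*,\qquad \frac{N_1}{t_1}\le N_*\frac{q_1}{t_1}+\Delta t_0=N_*\Big(\frac{q_1}{t_1}+\frac{q_0}{t_0}\Big)-a_2^{\rm lead}.$$

Add the terms with $i\ge2$, and use Lemma S.5(b) and $N_*\le1\le t_*$. This gives

$$\sum_{i\ge1}\frac{N_i}{t_i}\le\frac{N_*}{t_*}-a_2^{\rm lead}\le\frac{N_*}{t_*}\big(1-a_2^{\rm lead}\big).$$

So (S.14) holds in this case as well. $\square$

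## Appendix S.4. Proof of Theorem 3.3

**Part 1.** The matrices $\widetilde\xi_k\widetilde\zeta_k^\top$ are orthonormal. Every estimator (1.2) therefore satisfies

$$\|\widehat S-S\|_F^2\ge\|S\|_F^2-\sum_k(\widetilde\xi_k^\top S\widetilde\zeta_k)^2.$$

Here $\|S\|_F^2\to\sum_id_i^2$. Partition $[0,\infty)$ into finitely many intervals $I$ as in Lemma S.2. Then

$$\sum_k(\widetilde\xi_k^\top S\widetilde\zeta_k)^2\le\sum_I\|P_ISQ_I\|_F^2=\sum_I\sum_{i,j}d_id_j(\mathbf u_i^\top P_I\mathbf u_j)(\mathbf v_i^\top Q_I\mathbf v_j)\to\sum_id_i^2\sum_I\nu_{1,d_i}(I)\,\nu_{2,d_i}(I).$$

Take nested partitions that eventually separate any two points. The inner sum on the right decreases to the mass of the diagonal under $\nu_{1,d_i}\otimes\nu_{2,d_i}$. Since the origin contributes nothing, this mass is $\sum_{x\in\mathcal O(d_i)}a_1(x,d_i)a_2(x,d_i)$. Comparison with (2.6) proves part 1.

**Part 2.** We use Hunt–Stein averaging and the fact that equivariant estimators are shrinkers; compare [12]. Given an estimator $\widehat S$ with finite worst-case risk, set

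$$\overline S(Y)=\mathbb E_{O,O'}\big[O^\top\widehat S(OYO'^\top)O'\big],$$

where $O$ and $O'$ are independent Haar orthogonal matrices. This average exists on an orthogonally invariant set of full probability. By Gaussian invariance and Jensen's inequality, the risk of $\overline S$ under $(A,B)$ is at most the worst-case risk of $\widehat S$. By construction, $\overline S(OYO'^\top)=O\overline S(Y)O'^\top$.

Complete the $\widetilde\zeta_k$ to an orthonormal basis of $\mathbb R^n$. For $l\le n$, reflect $\widetilde\zeta_l$, and also reflect $\widetilde\xi_l$ if $l\le p$. This operation fixes $\widetilde S$, and hence it fixes $\overline S(\widetilde S)$. It also reverses the sign of $\widetilde\xi_k^\top\overline S(\widetilde S)\widetilde\zeta_l$ for $k\ne l$, so these entries vanish.

Thus $\overline S$ has the form (1.2). Its loss is nonnegative, so part 1 implies that its risk has limit inferior at least $\mathcal L_*$.

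**Part 3.** Multiplying the two bounds of Theorem 3.2 gives

$$\sum_{x\in\mathcal H(d)}a_1(x,d)\,a_2(x,d)\le\Gamma_\bullet\big(1-a_2^{\rm lead}(d)\big)\le\Gamma_\bullet\big(1-a_1^{\rm lead}(d)\,a_2^{\rm lead}(d)\big).$$

Multiply by $d^2$ and sum over $d=d_1,\dots,d_r$. The result is $\mathcal L_{\rm e}-\mathcal L_*\le\Gamma_\bullet\mathcal L_{\rm e}$. Finally, $\Gamma_{\rm sup}\le N_{\rm sup}^2\le(1-\beta)^2$. $\square$

## Appendix S.5. Proof of Theorem 3.4

The case $\kappa=\infty$ follows from the case of large finite $\kappa$. So let $\kappa<\infty$. In both parts we have $\beta<(\kappa-1)^2$.

Take $B=I$. Let $A$ have $\lfloor\varepsilon p\rfloor$ eigenvalues equal to $\kappa$, with the others equal to $1$. Before normalization,

$$G(w)=\frac{1-\varepsilon}{w-1}+\frac{\varepsilon}{w-\kappa},\qquad F(w)=\frac{1-\varepsilon}{(w-1)^2}+\frac{\varepsilon\kappa^2}{(w-\kappa)^2}.$$

Let $w_+>\kappa$ solve $\beta F(w_+)=1$. By Lemma S.1(b), $\lambda_+=\mathsf z(w_+)$ and $\alpha^{-2}=G(w_+)$. The two quantities in the edge condition of [14] converge to $w_+/\lambda_+$ and $1-\kappa/w_+$. Both are positive, so that condition holds for each fixed $\varepsilon$.

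For fixed $w>\kappa$, we have $\beta F(w)\to\beta/(w-1)^2<1$ as $\varepsilon\to0$. Hence $w_+\to\kappa$. The equation for $w_+$ also gives

$$\frac{\varepsilon}{w_+-\kappa}\le\frac{w_+-\kappa}{\beta\kappa^2}\to0.$$

Therefore $\alpha^2\to\kappa-1$.

For a strength $d$, the normalized measure $\varpi$ is the spectral measure at $u=(\sqrt{1-\varepsilon},\sqrt\varepsilon)^\top$ of

$$d^{-2}\operatorname{diag}(1,\kappa)+uu^\top.\tag{S.17}$$

Its atoms satisfy $d^{-2}<t_1<\kappa d^{-2}<t_0$ and $q_0+q_1=1$. By Lemma S.4, $t_1$ gives a hidden outlier whenever $N_1>0$. That outlier lowers the loss by

$$\frac{d^2N_1^2}{t_1(1-\beta+\beta t_1)}.\tag{S.18}$$

**Part 1.** Fix $d^2\in(\sqrt\beta,\kappa-1)$. For small $\varepsilon$ we have $d<\alpha$, so $\mathcal L_{\rm e}=d^2$. As $\varepsilon\to0$, (S.17) gives $t_1\to1+d^{-2}$ and $q_1\to1$. Hence $N_1\to1-\beta/d^4$. Now let $d^2\uparrow\kappa-1$. The ratio of (S.18) to $\mathcal L_{\rm e}$ tends to $\Gamma_{\rm all}$.

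**Part 2.** First take $d=\alpha$. Then $t_0=w_+/\alpha^2$ and $N_0=0$. As $\varepsilon\to0$, the matrix (S.17) tends to $t_*I$, so $t_0$ and $t_1$ both tend to $t_*$. By (S.6) and $q_0+q_1=1$,

$$N_1=N_0+N_1\to1-\beta+2\beta t_*-2\beta t_*^2=N_{\rm sup}.$$

Thus (S.18), divided by $d^2$, tends to $\Gamma_{\rm sup}$.

Fix a sufficiently small $\varepsilon$. The numbers $t_j,q_j,N_j$ are continuous in $d$, and $\mathcal L_{\rm e}\le d^2$. Every $d>\alpha$ close enough to $\alpha$ therefore gives the required example.

In both parts, Theorem 4.1 shows that $\mathcal L_*$ is attained. $\square$

## Appendix S.6. Proof of Theorem 4.1

The sets $\mathcal O(d_i)$ are disjoint, because $\mathcal T=d_i^{-2}$ on them. Let $\mathcal O$ be their union. Choose $\delta$ so that the points of $\mathcal O$ are more than $2\delta$ from each other and from $\Sigma=\operatorname{supp}\mu\cup\{0\}$.

**Step I. Identify the isolated indices.** In the notation of Lemma S.2,

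$$\det\big(I+\Phi(s)\mathbf D\big)=\frac{\det(H+\mathbf U\mathbf D\mathbf U^\top-s)}{\det(H-s)} .$$

Fix a compact set of positive $s$ with $s^2\notin\Sigma$. By (a), with probability tending to one, $\Phi$ is analytic and uniformly bounded on a complex neighborhood of this set. Vitali's theorem, applied along subsequences, makes (S.2) locally uniform there. The determinant therefore converges to $\prod_i(1-d_i^2\mathcal T(s^2))$, whose real zeros there are simple.

The fourth moment assumption keeps $\|\widetilde S\|$ bounded in probability. By Hurwitz's theorem, exactly one $\widetilde\lambda_k$ converges to each point of $\mathcal O$. With probability tending to one, all other eigenvalues are within $\delta/2$ of $\Sigma$. The eigenvalues of the first kind are therefore isolated.

Cover $\operatorname{supp}\mu$ by finitely many open intervals of radius $\delta/4$, centered in the support. With probability tending to one, each contains at least two eigenvalues, because $\pi_{\widetilde S\widetilde S^\top}\to\mu$. So no eigenvalue of the second kind is isolated.

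**Step II. Identify the weights.** Suppose $\widetilde\lambda_k\to x\in\mathcal O(d_i)$. Lemma S.2, applied to a small interval around $x$, gives

$$\langle\mathbf u_j,\widetilde\xi_k\rangle^2\to\delta_{ij}a_1(x,d_i),\qquad\langle\mathbf v_j,\widetilde\zeta_k\rangle^2\to\delta_{ij}a_2(x,d_i).$$

The vector $\psi=(\widetilde\xi_k^\top,\widetilde\zeta_k^\top)^\top$ satisfies $\mathbf U^\top\psi=-\Phi(\widetilde\lambda_k^{1/2})\mathbf D\mathbf U^\top\psi$. Hence

$$\langle\mathbf u_i,\widetilde\xi_k\rangle=-d_i\sqrt x\,m_1(x)\langle\mathbf v_i,\widetilde\zeta_k\rangle+o_{\mathbb P}(1).$$

By (S.3) and Lemma S.4, $m_1(x)<0$. So the two overlaps have the same sign with probability tending to one, and (2.5) shows that $\mathcal T'(x)<0$. Consequently,

$$\widetilde\xi_k^\top S\widetilde\zeta_k\to d_i\sqrt{a_1(x,d_i)\,a_2(x,d_i)}=-\frac{\mathcal T(x)}{\sqrt x\,\mathcal T'(x)} .$$

All terms in $\widehat m_1(\widetilde\lambda_k)$ have denominators of absolute value at least $\delta$. Convergence of the ESD therefore shows that $\varphi_k$ has the same limit. Expanding $\|\widehat S-S\|_F^2$ now gives the limit $\mathcal L_*$.

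**Step III. Verify (a) and (b) for finite support.** Let $B=I$, so that $\rho=\rho_A$. By (S.4) and (S.5), $\varpi$ has finitely many atoms, none of them in $\operatorname{supp}\rho$. Lemma S.4 then gives (b).

The masses of $\pi_A$ converge on a fixed finite set. By Lemma S.1(b), each compact interval in $(0,\infty)\setminus\operatorname{supp}\mu$ therefore has a neighborhood that, for large $n$, misses the support of the law with parameters $(p/n,\pi_A)$. The main theorem of [1] states that, under items 1–3 of Assumption 2.1 with $B=I$, such an interval contains no eigenvalue of $ZZ^\top$ with probability tending to one. This gives (a). $\square$
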